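\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gauss}{\mathrm{Gauss}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\tq}{\tilde q}

\title{On the distribution of hidden nodes in a deep network \\ for all inputs at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fully connected network of large width $N$ with Gaussian weights and biases, when the input may depend on the weights. For $\tanh$ and other smooth sigmoidal activation functions, we show that mean-field theory becomes accurate with depth for all inputs in $\R^N$ simultaneously if and only if the network is not in the chaotic phase. At the edge of chaos we find the sharp rates. The largest distance, over all inputs, between the distribution of the hidden nodes in layer $D$ and the mean-field Gaussian has order $1/D$. The image of $\R^N$ has normalized diameter of order $D^{-1/2}$ and effective dimension of order $N/D$.

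We also determine how many inputs such a network can tell apart. At relative precision $e^{-k}$, with $1\ll k\ll\sqrt D$, the logarithm of this number is asymptotic to $Nk^2/(\kappa D)$, where $\kappa>1$ is a fourth moment of the derivative of the activation function.
\end{abstract}

\section{Introduction}

Whether a signal survives its passage through a randomly initialized deep network depends on the scale of the weights. A standard guide to that scale is the mean-field theory of \cite{poole,schoenholz}. It predicts that the squared length of the vector of hidden variables follows a scalar recursion, the length map, to a fixed point $q_*$. It also identifies a number $\chi_*$ that separates an ordered phase ($\chi_*<1$), where two inputs merge, from a chaotic phase ($\chi_*>1$), where they separate. The boundary $\chi_*=1$, the ``edge of chaos'', is recommended on the grounds that information travels farthest there. Long and Sedghi \cite{ls} proved that the length map is correct, under minimal conditions on the activation function, for one input from $\{-1,1\}^N$ that is fixed before the weights are drawn.

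Here we consider the network as a function on its whole domain, and ask two questions. Does the theory describe \emph{every} input, including those chosen with knowledge of the weights? And how much information about the input reaches the last layer? As in \cite{ls}, the input and all the layers have the same dimension $N$, which tends to infinity. The constants in our bounds do not depend on the depth.

Our first result, Theorem~\ref{t:main}, answers the first question for sigmoidal activation functions such as $\tanh$. Take the largest deviation in layer $\ell$ from the mean-field prediction, over all inputs in $\R^N$. It is exponentially small in $\ell$ if $\chi_*<1$, of exact order $1/\ell$ if $\chi_*=1$, and bounded away from zero if $\chi_*>1$. The length map gives no hint of this transition, since it converges exponentially fast in all three cases. At the edge of chaos, the image of $\R^N$ has diameter of order $\ell^{-1/2}$, the same order as the distance between two fixed inputs \cite{hayou}, and its effective dimension has order $N/\ell$. For inputs in $\{-1,1\}^N$, these conclusions hold for every smooth bounded activation function with a contracting length map. The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}.

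Section~\ref{s:count} answers the second question at the edge of chaos, with the exact constant. If layer $D$ is read to a precision $e^{-k}$ times its diameter, with $1\ll k\ll\sqrt D$, then the number of inputs that can be told apart is
\[
\exp\left((1+o(1))\frac{Nk^2}{\kappa D}\right),
\qquad
\kappa=\sigma_w^4\,\E_{z\sim\Gauss(0,1)}\,\phi'(\sqrt{q_*}z)^4>1 .
\]
Here $\phi$ is the activation function and $\sigma_w^2/N$ is the variance of the weights. So critical initialization retains only a fraction of order $k^2/D$ of the $N$ input bits, and the choice of activation function affects only the constant. We do not treat unbounded activation functions such as the ReLU, networks without biases, or depths that grow at a specified rate with $N$.

Much has been proved about wide networks since \cite{ls}, including general limit theorems \cite{yang}, rates of convergence \cite{favaro,celli} and expansions in depth over width \cite{hanin}. That work concerns a fixed number of inputs, or an input space of fixed dimension. The results we know that are uniform over a high-dimensional input space either lose a factor exponential in the depth \cite{geuchen}, or need the width to exceed the dimension of the data by a factor that grows with the depth \cite{giryes,hand,dirksen}. The constant $\kappa$ appears in the spectrum of the Jacobian at one input \cite{pennington}, and it is natural to guess from that spectrum that about $N/D$ directions survive. A Jacobian does not control the global image of a nonlinear map, however. The formulas of \cite{gabrie,chenxia} for mutual information concern a random input that is independent of the weights.

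Our main tool is the Wills functional, whose use as a measure of complexity for non-convex sets we take from Mourtada \cite{mourtada}. We combine it with a Gaussian comparison, Lemma~\ref{l:compare}, which is proved by the interpolation method of Slepian, Gordon and Kahane \cite{gordon,kahane}. Related comparisons appear in \cite{guedon}, and the consequence for empirical distributions, in the case of a whole sphere, is due to Montanari and Zhou \cite{mz}. The new step is to propagate the Wills functional through a nonlinear layer without loss in the exponent. It then serves as a budget from which every departure from mean-field behavior must be paid. The lower bounds use random coding with expurgation, a classical device of information theory.

\section{Preliminaries}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d_W$ for the $2$-Wasserstein distance. Inside expectations, $z$ is a standard Gaussian number and $g$ is a standard Gaussian vector. The Gaussian width of a set $K$ is $w(K)=\E\sup_{v\in K}\langle g,v\rangle$, and we call $w(K)^2/\diam(K)^2$ its effective dimension. We use the inequalities of Hoeffding and Bernstein and Gaussian concentration in their standard forms \cite{vershynin}. We also use Sudakov's inequality: if the pairwise differences of $M$ centered jointly Gaussian variables have standard deviation at least $\theta$, then their expected maximum is at least an absolute constant times $\theta\sqrt{\log M}$.

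\subsection{The finite case}

Fix $\sigma_w,\sigma_b>0$. On input $x=x_0\in\R^N$, the network computes
\[
h_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\phi(h_\ell),\qquad \ell=1,\dots,D,
\]
with $\phi$ applied to each coordinate. All parameters are independent. The entries of $W_\ell\in\R^{N\times N}$ have law $\Gauss(0,\sigma_w^2/N)$ and those of $b_\ell$ have law $\Gauss(0,\sigma_b^2)$. Let $q_\ell(x)=|h_\ell|^2/N$, and let $P_\ell(x)$ be the empirical distribution of the entries of $h_\ell$.

It is convenient to put $\psi=\sigma_w\phi$, $\Lambda=\sup|\psi'|$ and
\[
a_\ell(x)=(\sigma_wx_\ell,\ \sigma_b\sqrt N)\in\R^{N+1},\qquad p_\ell(x)=|a_\ell(x)|^2/N .
\]
Then $h_{\ell+1}=G_{\ell+1}a_\ell/\sqrt N$ for independent $N\times(N+1)$ standard Gaussian matrices $G_\ell$.

\subsection{The wide-network limit}

Define
\[
V(q)=\sigma_b^2+\E\,\psi(\sqrt qz)^2,\qquad \chi(q)=\E\,\psi'(\sqrt qz)^2 .
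\]
The length map is the recursion $\tq_1=\sigma_w^2+\sigma_b^2$, $\tq_{\ell+1}=V(\tq_\ell)$.

An event holds \emph{whp} if its probability tends to $1$ as $N\to\infty$ with $D$ fixed. For example, $\|G_\ell\|\le3\sqrt N$ for all $\ell\le D$ whp. From now on, $o(1)$ denotes a quantity that tends to zero in probability in this limit, uniformly over inputs and layers. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\phi,\sigma_w,\sigma_b$. In particular they do not depend on $D$.

\subsection{The Wills functional}

For a nonempty bounded set $K\subset\R^n$, let
\[
\cW(K)=\E\sup_{v\in K}e^{\langle g,v\rangle-|v|^2/2}
=(2\pi)^{-n/2}\int\sup_{v\in K}e^{-|y-v|^2/2}\,dy,
\qquad
\cE(K)=\frac1N\log\cW(K).
\]
The functional $\cW$ is at least $1$, is invariant under translations, and does not depend on the ambient dimension. The following facts are proved in Appendix~\ref{a:wills}.

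\begin{lemma}\label{l:wills}
Suppose that $K$ lies in a ball of radius $R$.
\begin{itemize}
\item[(a)] $w(K)-R^2/2\le\log\cW(K)\le w(K)$.
\item[(b)] For $0<L\le1$, $\log\cW(LK)\le L\log\cW(K)+(1-L)R^2/2$.
\item[(c)] If $K$ contains $M$ points at mutual distances at least $\sqrt{8\log(2M)}$, then $\cW(K)\ge M/2$.
\item[(d)] If $n=N+1$, $R=O(\sqrt N)$, and every point of $K'$ is within $O(1)$ of $K$, then $\cE(K')\le\cE(K)+O(N^{-1/2})$.
\end{itemize}
\end{lemma}

\section{Uniform convergence in probability}\label{s:upper}

We consider two classes of activation functions.

\begin{definition}
An activation function $\phi$ is \emph{smooth} if it is nonconstant and twice continuously differentiable, and $\phi,\phi',\phi''$ are bounded. It is \emph{sigmoidal} if, in addition, $\phi(0)=0$ and $y\phi''(y)\le0$ for all $y\in\R$.
\end{definition}

The functions $\tanh$, $\arctan$ and $\mathrm{erf}$ are sigmoidal. For smooth $\phi$, the interval
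\[
I=[\sigma_b^2,\ \sigma_b^2+\sigma_w^2\max\{1,\sup\phi^2\}]
\]
contains $\tq_\ell$ and $p_\ell(x)$ for all $\ell\ge1$ and $x\in\R^N$. We say that the length map is \emph{contracting} if there are $q_*\in I$ and $\gamma\in(0,1)$ with
\begin{equation}\label{e:contract}
|V(q)-q_*|\le\gamma|q-q_*|\qquad\text{for all }q\in I .
\end{equation}
In that case we put $\chi_*=\chi(q_*)$ and $\kappa=\E\,\psi'(\sqrt{q_*}z)^4$. Appendix~\ref{a:contract} proves the next lemma.

\begin{lemma}\label{l:contract}
If $\phi$ is sigmoidal, then the length map is contracting for all $\sigma_w,\sigma_b>0$.
\end{lemma}

For the rest of the paper, $\phi$ and the set of inputs $\cX$ satisfy one of the following.
\begin{itemize}
\item[(A)] $\phi$ is sigmoidal and $\cX=\R^N$.
\item[(B)] $\phi$ is smooth, the length map is contracting, and $\cX=\{-1,1\}^N$.
\end{itemize}
The worst-case errors of mean-field theory, and the normalized image of the inputs, are
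\[
\Delta_\ell=\sup_{x\in\cX}\bigl|\sqrt{q_\ell(x)}-\sqrt{q_*}\bigr|,\qquad
\Omega_\ell=\sup_{x\in\cX}d_W\bigl(P_\ell(x),\Gauss(0,q_*)\bigr),\qquad
S_\ell=\Bigl\{\frac{x_\ell}{\sqrt N}:x\in\cX\Bigr\}.
\]
Always $\Delta_\ell\le\Omega_\ell$.

\begin{theorem}\label{t:main}
Assume (A) or (B). There are $c,C>0$ such that, for every depth $D$, whp the following hold for all $2\le\ell\le D$.
\begin{itemize}
\item[(a)] If $\chi_*<1$, then $\Omega_\ell\le Ce^{-c\ell}$ and $\diam(S_\ell)\le Ce^{-c\ell}$.
\item[(b)] If $\chi_*=1$, then
\[
\frac c\ell\le\Delta_\ell\le\Omega_\ell\le\frac C\ell,\qquad
\frac c{\sqrt\ell}\le\diam(S_\ell)\le\frac C{\sqrt\ell},\qquad
\frac{c\sqrt N}\ell\le w(S_\ell)\le\frac{C\sqrt N}\ell .
\]
\item[(c)] If $\chi_*>1$, then $\Delta_\ell\ge c$, $\diam(S_\ell)\ge c$ and $w(S_\ell)\ge c\sqrt N$.
\end{itemize}
\end{theorem}

In this section we prove the upper bounds, so we assume $\chi_*\le1$. Three lemmas are needed first. Their proofs are in Appendices~\ref{a:compare}, \ref{a:pair} and \ref{a:length}.

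The first is a union bound in which the number of points is replaced by a Wills functional. The function $F$ need not be convex.

\begin{lemma}\label{l:compare}
Let $G$ be an $N\times n$ standard Gaussian matrix, let $K\subset\{v\in\R^n:|v|=r\}$ be nonempty, and let $F:\R^N\to\R$ be $L$-Lipschitz. Then
\[
\E\sup_{v\in K}e^{F(Gv)}\le\cW(LK)\,\E e^{F(rg)}
\qquad\text{and}\qquad
\E\sup_{v\in K}F(Gv)\le Lw(K)+\E F(rg).
\]
\end{lemma}

The second describes the mean-field evolution of the distance between two inputs.

\begin{lemma}\label{l:pair}
Let $(H,H')$ be centered and jointly Gaussian, with variances $p,q\in I$. Put $d=\E(H-H')^2$ and $U=\E(\psi(H)-\psi(H'))^2$. Then
\[
\chi(q)d-Cd^2-C(p-q)^2\le U\le\chi(q)d-cd^2+C(p-q)^2 .
\]
If $\E HH'\ge\sigma_b^2-\sqrt{pq}$, then also $U\ge cd-C|p-q|$.
\end{lemma}

The third is where the sigmoidal shape matters. An input can keep its length below $q_*$, where $\chi(q)$ may exceed $1$. The lemma will show that this costs more than the resulting expansion gains.

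\begin{lemma}\label{l:length}
Let $\phi$ be sigmoidal and $\chi_*\le1$. If $p\in I$, $m=\min\{p,q_*\}$, $H\sim\Gauss(0,p)$ and $\beta\ge0$, then
\[
\E\sqrt{1+\beta\psi'(H)^2}\le\sqrt{1+\frac{\beta q_*}m}
\qquad\text{and}\qquad
\E\Bigl[\sqrt{1+\beta\psi'(H)^2}\;e^{-\beta\psi(H)^2/(2m)}\Bigr]\le1+\frac{\beta\sigma_b^2}{2m}.
\]
\end{lemma}

\subsection{One layer}

Fix a reference input $x^*\in\R^N$, not necessarily in $\cX$, with $p_0(x^*)=q_*$. Hoeffding's inequality and induction give $p_\ell(x^*)=q_*+o(1)$. Let
\[
d_\ell(x)=|a_\ell(x)-a_\ell(x^*)|^2/N .
\]
Partition the plane into square cells of side $1/N$. Group together the inputs in $\cX$ for which $(p_j,d_j)$ lies in the same cell for each $j=1,\dots,\ell$. The image of a nonempty group under $a_\ell$ is a \emph{class} of layer $\ell$. The classes of layer $\ell+1$ that come from its subgroups are its \emph{children}. The classes of layer $\ell$ are determined by the first $\ell$ layers, and their number is polynomial in $N$.

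Given a class $K$ of layer $\ell$ and a child $K'$, we write $(p,d)$ and $(p',d')$ for the values of $(p_\ell,d_\ell)$ and $(p_{\ell+1},d_{\ell+1})$ at representatives of $K$ and $K'$. The choice of representatives will only affect $o(1)$ terms. If $a$ represents $K$, let $(H,H^*)$ be a centered Gaussian pair whose covariance is the Gram matrix of $a/\sqrt N$ and $a_\ell(x^*)/\sqrt N$. Thus $\E H^2=p$ and $\E(H-H^*)^2=d$. By Lemma~\ref{l:pair},
\begin{equation}\label{e:U}
U:=\E(\psi(H)-\psi(H^*))^2\le\chi_*d-cd^2+C(p-q_*)^2+o(1).
\end{equation}
For multipliers $\lambda,\mu\in\R$ and for $\beta>0$, define
\begin{align*}
Y(h,h^*)&=\lambda\bigl(\psi(h)^2+\sigma_b^2-p'\bigr)+\mu\bigl((\psi(h)-\psi(h^*))^2-d'\bigr),\\
\Gamma(\beta,\lambda,\mu)&=\E\log\E\Bigl[\sqrt{1+\beta\psi'(H)^2}\;e^{Y(H,H^*)}\Bigm|H^*\Bigr].
\end{align*}
Put $L_0=\sigma_b/\sqrt{q_*}<1$. Fix $\beta_1$ such that
\begin{equation}\label{e:beta1}
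\tfrac12\log(1+\Lambda^2\beta)-L_0^2\beta/2\le-1-L_0^2\beta/4\qquad\text{for }\beta\ge\beta_1,
\end{equation}
and put $M_0=1+\beta_1/\sigma_b^2$.

\begin{lemma}\label{l:layer}
There are constants $t_0\ge1$ and $C$ such that, for every fixed $t_1$, whp the following holds. For all classes $K$, all children $K'$ of $K$, all $t\in[t_0,t_1]$ and all $L\in[L_0,1/L_0]$,
\[
\cE(tK')\le\cE(LtK)+\max\{-1,\Xi\}+o(1),
\]
where
\[
\Xi=\sup_{0<\beta\le\beta_1}\ \inf_{|\lambda|,|\mu|\le M_0}
\left(\Gamma(\beta,\lambda,\mu)-\frac{L^2\beta}2+\frac{C(\beta^2+\lambda^4+\mu^4d^2)}t\right).
\]
\end{lemma}

\begin{proof}
We begin with a one-dimensional integral. For $h\in\R$, let
\[
J_\beta(h)=\frac1{\sqrt{2\pi}}\int\sup_{u\in\R}\exp\left(-\frac{(y-t\psi(h+u/t))^2}2-\frac{u^2}{2\beta}\right)dy .
\]
If the integrand is at least $e^{-r^2/2}$, then for some $u$ with $u^2\le\beta r^2$,
\[
|y-t\psi(h)|\le|u|\min\{\Lambda,\ |\psi'(h)|+C|u|/t\}+\sqrt{r^2-u^2/\beta}.
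\]
By Cauchy--Schwarz, the right side is at most $r\sqrt{1+\beta\Lambda^2}$. If $|u|\ge2\Lambda r\beta$, it is at most $\Lambda|u|+r-u^2/(2r\beta)\le r$. If $|u|<2\Lambda r\beta$, Cauchy--Schwarz bounds it by $r\sqrt{1+\beta\psi'(h)^2}+Cr^2\beta^2/t$. Integrating the lengths of these level sets against $re^{-r^2/2}dr$ gives
\begin{equation}\label{e:J}
J_\beta(h)\le\sqrt{1+\beta\Lambda^2}\qquad\text{and}\qquad J_\beta(h)\le\sqrt{1+\beta\psi'(h)^2}+C\beta^2/t .
\end{equation}

Now let $\beta\le\beta_1$ and $|\lambda|,|\mu|\le M_0$. Let $J^Y_\beta(h,h^*)$ be the same integral with $Y(h+u/t,h^*)$ added to the exponent. The derivatives $Y',Y''$ in the first variable are bounded, so
\[
Y(h+u/t,h^*)\le Y(h,h^*)+\omega u+\frac{C_1u^2}{2t^2},\qquad \omega=Y'(h,h^*)/t .
\]
Define $\tilde\beta$ by $1/\tilde\beta=1/\beta-C_1/t^2$. If $t_0$ is large, then $\beta\le\tilde\beta\le\min\{2\beta,\beta+C\beta^2/t^2\}$. Completing the square gives $J^Y_\beta\le e^{Y+\tilde\beta\omega^2/2}J_{\tilde\beta}(h+\tilde\beta\omega/t)$. Since $\tilde\beta\omega^2/2\le(\beta^2+Y'^4)/t$, the second bound in \eqref{e:J} yields
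\begin{equation}\label{e:JY}
J^Y_\beta(h,h^*)\le\sqrt{1+\beta\psi'(h)^2}\,\exp\left(Y(h,h^*)+\frac{C\beta^2+Y'(h,h^*)^4}t\right).
\end{equation}

We turn to the network. By Lemma~\ref{l:wills}(d), it is enough to consider $t$ and $L$ in a grid of mesh $1/N$. Condition on the first $\ell$ layers, and fix $K,t,L$ and the cell of $(p',d')$. Write $G=G_{\ell+1}$, $a^*=a_\ell(x^*)$ and $h^*=Ga^*/\sqrt N$. Let $H=\alpha H^*+sz$, where $s\ge0$ and $z$ is independent of $H^*$. Both $|a|^2$ and $\langle a,a^*\rangle$ vary by $O(1)$ over $K$. Hence each $a\in K$ is within $O(1)$ of a point $\alpha a^*+v$ with $v\perp a^*$ and $|v|=s\sqrt N$. Let $\hat K$ be the set of these $v$. By Lemma~\ref{l:wills}(d), $\cE(Lt\hat K)\le\cE(LtK)+o(1)$.

Condition also on $h^*$. The restriction of $G$ to $(a^*)^\perp$ is still standard Gaussian. Let $\cC$ be the set of $h\in\R^N$ for which $(\sigma_b^2+|\psi(h)|^2/N,\ |\psi(h)-\psi(h^*)|^2/N)$ lies in the chosen cell. We may assume that $\cC$ is nonempty. For $y\in\R^N$, put
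\[
F_y(h)=\sup_{u:\ h+u/t\in\cC}\left(-\tfrac12|y-t\psi(h+u/t)|^2-L\sqrt N|u|\right).
\]
This function is $Lt\sqrt N$-Lipschitz, and $F_y(h)\ge-|y-t\psi(h)|^2/2$ on $\cC$. So, when $\|G\|\le3\sqrt N$,
\[
\cW(tK')\le e^{O(\sqrt N)}Q,\qquad Q=(2\pi)^{-N/2}\int\sup_{v\in\hat K}e^{F_y(\alpha h^*+Gv/\sqrt N)}dy .
\]
Applying Lemma~\ref{l:compare} for each $y$ gives
\begin{equation}\label{e:Q}
\E[Q\mid h^*]\le\cW(Lt\hat K)\cdot(2\pi)^{-N/2}\,\E_g\int e^{F_y(\alpha h^*+sg)}dy .
\end{equation}

If $\beta$ is the least positive multiple of $1/N$ with $\beta\ge|u|/(L\sqrt N)$, then
\[
-L\sqrt N|u|\le-\frac{|u|^2}{2\beta}-\frac{L^2N\beta}2+\frac{L^2}2 .
\]
We bound $e^{F_y}$ by the resulting sum over $\beta$. In the terms with $\beta>\beta_1$ we drop the constraint $h+u/t\in\cC$. The supremum and the integral then factor over coordinates. By \eqref{e:J} and \eqref{e:beta1}, these terms contribute at most $Ce^{-N}$ to the last factor in \eqref{e:Q}.

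For each $\beta\le\beta_1$, choose any $|\lambda|,|\mu|\le M_0$. Under the constraint, $\sum_iY(h_i+u_i/t,h_i^*)=O(1)$. We add this sum to the exponent and then drop the constraint. The term is therefore at most
\[
Ce^{-L^2N\beta/2}\prod_{i=1}^N\E_zJ^Y_\beta(\alpha h_i^*+sz,h_i^*).
\]
Insert \eqref{e:JY}. All of its factors are bounded above and below by positive constants, so the term $Y'^4/t$ increases the logarithm of each expectation by at most $C\,\E_zY'^4/t$. Also $Y'^4\le C(\lambda^4+\mu^4(h-h^*)^4)$ and $\E(H-H^*)^4=3d^2$. The law of large numbers for the $h_i^*$ holds uniformly in the parameters, since these range over a compact set and the summands are bounded and continuous. So $1/N$ times the logarithm of the product is at most
\[
\Gamma(\beta,\lambda,\mu)+C(\beta^2+\lambda^4+\mu^4d^2)/t+o(1).
\]
There are $O(N)$ such terms. Finally, $Q\le e^{\sqrt N}\E[Q\mid h^*]$ except with probability $e^{-\sqrt N}$, which allows a union bound over the polynomially many classes, cells and grid points.
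\end{proof}

\subsection{The errors are square-summable}

For an input $x$, let $U_\ell$ be the value of $U$ for its class in layer $\ell$. The error of the mean-field prediction in the next layer is
\[
e_\ell(x)=\bigl(p_{\ell+1}-V(p_\ell),\ d_{\ell+1}-U_\ell\bigr).
\]

\begin{proposition}\label{p:sum}
Whp, $\sum_{\ell=1}^{D-1}|e_\ell(x)|^2\le C$ for all $x\in\cX$.
\end{proposition}

\begin{proof}
Under (B), fix $x$ and use it to represent its own classes. Given the first $\ell$ layers, $e_\ell$ is then an average of $N$ independent, bounded, centered vectors. So its conditional law satisfies $\E e^{cN|e_\ell|^2}\le2$. The sum exceeds $C$ with probability at most $2^De^{-cCN}$, and a union bound over the $2^N$ inputs finishes this case.

Assume (A). Let $m(p)=\min\{p,q_*\}$, and let $t_*$ be a large constant. We claim that, for a class $K$ and a child $K'$ with error $e$,
\begin{equation}\label{e:budget}
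\cE\bigl(t_*K'/\sqrt{m(p')}\bigr)\le\cE\bigl(t_*K/\sqrt{m(p)}\bigr)-c|e|^2+o(1).
\end{equation}
This suffices, because $\cE\ge0$, and in layer $1$ the quantity in \eqref{e:budget} is at most $C$ by Lemma~\ref{l:wills}(a).

Apply Lemma~\ref{l:layer} with $t=t_*/\sqrt{m(p')}$ and $L^2=m(p')/m$, where $m=m(p)$. Given $\beta\le\beta_1$, let $\lambda_0=0$ if $p'\ge q_*$ and $\lambda_0=-\beta/(2m)$ otherwise. Put
\[
X=\sqrt{1+\beta\psi'(H)^2}\,\exp\bigl(\lambda_0(\psi(H)^2+\sigma_b^2-p')\bigr).
\]
We have $L^2=q_*/m$ in the first case and $L^2=p'/m$ in the second. Lemma~\ref{l:length} gives
\[
\log\E X-\frac{L^2\beta}2\le
\begin{cases}
\frac12\log(1+L^2\beta)-\frac12L^2\beta&\text{if }p'\ge q_*,\\[3pt]
\log\bigl(1+\frac{\beta\sigma_b^2}{2m}\bigr)-\frac{\beta\sigma_b^2}{2m}&\text{if }p'<q_*.
\end{cases}
\]
Both expressions are at most $-c\beta^2$.

Take $(\lambda,\mu)=(\lambda_0,0)+\nu$ with $|\nu|\le1$. The vector $(\psi(H)^2+\sigma_b^2-p',\ (\psi(H)-\psi(H^*))^2-d')$ is bounded and has mean $-e$. Reweighting by $X/\E X=1+O(\beta)$ changes its mean by $O(\beta)$. By Jensen's inequality and Hoeffding's lemma,
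\[
\Gamma(\beta,\lambda,\mu)\le\log\E X-\langle\nu,e\rangle+C\beta|\nu|+C|\nu|^2 .
\]
Also $\beta^2+\lambda^4+\mu^4d^2\le C(\beta^2+|\nu|^2)$. For large $t_*$, the term $-c\beta^2$ absorbs all the other dependence on $\beta$, leaving $\Xi\le-\langle\nu,e\rangle+C|\nu|^2$. Since $e$ is bounded, taking $\nu$ to be a small constant multiple of $e$ proves \eqref{e:budget}.
\end{proof}

\subsection{The rate of collapse}

Near the reference input we can bound $\Gamma$ more precisely. Let $\beta\le\beta_1$ and $|\lambda|,|\mu|\le1$, and put $Z(h,h^*)=\frac12\log(1+\beta\psi'(h)^2)+Y(h,h^*)$. Since $Z$ is bounded, $\log\E[e^Z\mid H^*]\le\E[Z\mid H^*]+C\,\mathrm{Var}(Z\mid H^*)$. Moreover
\[
|Z(h,h^*)-Z(h^*,h^*)|\le C(\beta+|\lambda|)|h-h^*|+C|\mu|(h-h^*)^2 .
\]
It follows that
\begin{equation}\label{e:local}
\Gamma(\beta,\lambda,\mu)\le\tfrac12\E\log(1+\beta\psi'(H)^2)-\lambda(p'-V(p))-\mu(d'-U)+C\bigl((\beta^2+\lambda^2)d+\mu^2d^2\bigr).
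\end{equation}

\begin{proposition}\label{p:potential}
There are positive constants $t,\mu,B,\delta,c$ such that the potential
\[
\Phi(K)=\cE(tK)+\mu d+B(p-q_*)^2
\]
has the following property whp. For every class $K$ with $d\le\delta$ and every child $K'$,
\[
\Phi(K')\le
\begin{cases}
\Phi(K)-c\,\Phi(K)^2+o(1)&\text{if }\chi_*=1,\\
(1-c)\,\Phi(K)+o(1)&\text{if }\chi_*<1.
\end{cases}
\]
\end{proposition}

\begin{proof}
We choose $t,\mu,B,\delta$ in this order. Write $u=p-q_*$, $u'=p'-q_*$, $\zeta=p'-V(p)$ and $E=\cE(tK)$. Since $\|G_{\ell+1}\|\le3\sqrt N$, we have $d'\le Cd+o(1)$. The triangle inequality and \eqref{e:contract} then show that $|u|$, $|u'|$ and $|\zeta|$ are at most $C\sqrt d+o(1)$.

For $\beta\le\beta_1$ and $p\in I$, we have $\frac12\E\log(1+\beta\psi'(H)^2)\le\chi(p)\beta/2-c_1\beta^2$. Take $t$ large and $\delta$ small enough that the terms $C\beta^2/t$ in Lemma~\ref{l:layer} and $C\beta^2d$ in \eqref{e:local} add up to at most $c_1\beta^2/2$. Let $L=1-s$ with $0\le s\le1-L_0$. Then
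\[
\sup_{\beta>0}\left(\frac{(\chi(p)-L^2)\beta}2-\frac{c_1\beta^2}2\right)\le C(\chi_*-1+2s)_+^2+Cu^2,
\]
and Lemma~\ref{l:wills}(b) gives $\cE(LtK)\le E-s(E-t^2d/2)+o(1)$.

Take $\mu\in(0,1]$ so small that the term $C\mu^2d^2$ uses at most half of the gain $c\mu d^2$ supplied by \eqref{e:U}. When $\delta$ is small, our upper bound on $\Xi$ is greater than $-1$, so the maximum in Lemma~\ref{l:layer} may be ignored. For every $|\lambda|\le1$ we obtain
\begin{align*}
\cE(tK')+\mu d'\le{}&E+\mu\chi_*d-s(E-t^2d/2)+C(\chi_*-1+2s)_+^2-cd^2\\
&+C_2u^2-\lambda\zeta+C(\lambda^2d+\lambda^4)+o(1).
\end{align*}

By \eqref{e:contract} and convexity,
\begin{equation}\label{e:u}
u'^2\le(\gamma|u|+|\zeta|)^2\le\gamma u^2+\zeta^2/(1-\gamma).
\end{equation}
Set $B=(C_2+1)/(1-\gamma)$, $B'=B/(1-\gamma)$ and $\lambda=2B'\zeta$. If $\delta$ is small, then $|\lambda|\le1$ and $C(\lambda^2d+\lambda^4)\le B'\zeta^2$. Adding $B$ times \eqref{e:u} gives
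\[
\Phi(K')\le\Phi(K)-s(E-t^2d/2)+C(\chi_*-1+2s)_+^2-\mu(1-\chi_*)d-cd^2-u^2+o(1).
\]
If $E\le t^2d$, take $s=0$. Otherwise, take $s$ to be a small constant multiple of $E$ when $\chi_*=1$, and $s=\min\{1-L_0,(1-\chi_*)/2\}$ when $\chi_*<1$. Up to $o(1)$, the potential decreases by at least $c(E^2+d^2+u^2)$ when $\chi_*=1$, and by at least $c(E+d+u^2)$ when $\chi_*<1$. This proves the proposition.
\end{proof}

We can now prove the upper bounds in Theorem~\ref{t:main}. Let $r_\ell=1/\ell$ if $\chi_*=1$, and $r_\ell=e^{-c\ell}$ with a small $c$ if $\chi_*<1$. Follow the classes of an arbitrary input. Proposition~\ref{p:sum} and \eqref{e:u} give $\sum_\ell(p_\ell-q_*)^2\le C$. By \eqref{e:U},
\[
d_{\ell+1}\le d_\ell-cd_\ell^2+C(p_\ell-q_*)^2+|e_\ell|+o(1).
\]
Summing and using Cauchy--Schwarz, we get $\sum_{\ell\le n}d_\ell^2\le C\sqrt n$ for $n<D$. Hence $\min_{\ell\le n}d_\ell\le Cn^{-1/4}$. Also $\Phi\le C\sqrt d+o(1)$ for every class, by Lemma~\ref{l:wills}(a). So $\Phi$ is always bounded, and there is a constant $\ell_0$ such that, if $D>\ell_0$, then $\Phi\le\mu\delta/2$ at some layer $\ell\le\ell_0$. From that layer on, Proposition~\ref{p:potential} applies at every step. Thus every class $K$ of layer $\ell$ satisfies $\Phi(K)\le Cr_\ell$.

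In particular $d_\ell(x)\le Cr_\ell$ for all $x$, which bounds the diameter. By Lemma~\ref{l:wills}(a),
\begin{equation}\label{e:width}
w(K)/N\le\cE(tK)/t+td/2+o(1)\le Cr_\ell .
\end{equation}
By Gaussian concentration, the width of the union of the polynomially many classes exceeds the largest of their widths by $O(\sqrt{N\log N})$. So $w(S_\ell)\le C\sqrt N\,r_\ell$.

Finally, move the points of a class $K$ by $O(N^{-1/2})$ onto the sphere of radius $\sqrt{Np}$. Let $F(v)$ be the distance $d_W$ between $\Gauss(0,p)$ and the empirical distribution of the entries of $v/\sqrt N$. This function is $(1/N)$-Lipschitz, and $\E F(\sqrt{Np}\,g)=o(1)$. The second part of Lemma~\ref{l:compare} applies. Together with \eqref{e:width}, Gaussian concentration and a union bound over classes, it shows that whp
\[
d_W\bigl(P_{\ell+1}(x),\Gauss(0,p_\ell(x))\bigr)\le Cr_\ell\qquad\text{for all }x\in\cX .
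\]
Since $\psi^2$ is Lipschitz, $|p_{\ell+1}-V(p_\ell)|\le Cr_\ell$. Iterating \eqref{e:contract} gives
\begin{equation}\label{e:p}
|p_\ell(x)-q_*|\le Cr_\ell\qquad\text{for all }x\in\cX,
\end{equation}
and therefore $\Omega_{\ell+1}\le Cr_\ell$. This establishes the upper bounds.

\section{Diversity of behavior among the inputs}\label{s:lower}

We now prove the lower bounds in Theorem~\ref{t:main}, using only inputs from $\{-1,1\}^N$.

\subsection{Many inputs stay apart}

In the next lemma, whose proof is in Appendix~\ref{a:code}, $d_j=|a_j(x)-a_j(x')|^2/N$ refers to a pair of inputs.

\begin{lemma}\label{l:code}
There are $c,c_0,C>0$ with the following property. Fix $D$, $0<\eta'<\eta\le c$ and $0<\lambda\le c$. Whp there are at least $e^{\eta'N}$ points of $\{-1,1\}^N$ such that each pair of them has $d_0\ge\sigma_w^2$ and admits numbers $\delta_0,\dots,\delta_{D-1}$ with
\begin{itemize}
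\item[(a)] $d_{j+1}\ge d_j(m_j+\delta_j-o(1))$, where $m_j=\max\{c_0,\ \chi_*-C\gamma^j-Cd_j\}$;
\item[(b)] $\sum_j\delta_j^2\le C\eta$ and $\max_j|\delta_j|\le c_0/2$;
\item[(c)] for all $0\le\tau<D$,
\[
-\sum_{j=\tau}^{D-1}\delta_j\le\frac\eta\lambda+\lambda\sum_{j=\tau}^{D-1}\bigl(\kappa+C\gamma^j+C\sqrt{d_j}+C\lambda\bigr)+o(1).
\]
\end{itemize}
\end{lemma}

Apply the lemma with $D=\ell$ and $\eta'=\eta/2$. Part (c) is not needed until Section~\ref{s:count}.

If $\chi_*>1$, let $\eta$ be a small constant. Then $d_{j+1}/d_j\ge c_0/3$ always. Also $d_{j+1}\ge d_j$ whenever $j$ exceeds a large constant and $d_j$ is below a small constant. So $d_\ell\ge c$.

If $\chi_*=1$, let $\eta$ be a small constant divided by $\ell$. By (b), $\sum_j|\delta_j|\le C$. Since $1/m_j\le1+C\gamma^j+Cd_j$, part (a) gives
\[
\frac1{d_{j+1}}\le e^{C|\delta_j|+C\gamma^j+o(1)}\left(\frac1{d_j}+C\right),
\]
and so $d_\ell\ge c/\ell$.

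In both cases, whp there are $\lceil e^{\eta N/2}\rceil$ inputs whose vectors $a_\ell$ are at mutual distances at least $\theta\sqrt N$, where
\begin{equation}\label{e:sep}
\eta,\ \theta^2\ge c\quad\text{if }\chi_*>1,\qquad\qquad\eta,\ \theta^2\ge c/\ell\quad\text{if }\chi_*=1 .
\end{equation}
This gives the lower bounds on $\diam(S_\ell)$, and Sudakov's inequality gives those on $w(S_\ell)$.

\subsection{Separated inputs have different lengths}

Condition on the first $\ell$ layers, and let $A$ be the set of vectors just found. Put $Q_G(a)=|Ga|^2/N^2$, so that $q_{\ell+1}=Q_{G_{\ell+1}}(a_\ell)$. Let $G',G''$ be independent standard Gaussian matrices. Then $G^\pm=(G'\pm G'')/\sqrt2$ are also independent and standard Gaussian, and
\[
Q_{G^+}(a)-Q_{G^-}(a)=2\langle G'a,G''a\rangle/N^2 .
\]
Given $G'$, this is a centered Gaussian process on $A$. Its variances are $O(1/N)$ when $\|G'\|\le3\sqrt N$. The increment between $a$ and $a'$ has standard deviation $2N^{-2}$ times the Frobenius norm of $G'(aa^\top-a'a'^\top)$. The last column of that matrix is $\sigma_b\sqrt N\,G'(a-a')$. Since $\eta$ is small, whp $|G'(a-a')|\ge\sqrt N|a-a'|/2$ for all pairs in $A$. So every increment has standard deviation at least $\sigma_b\theta/\sqrt N$.

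By Sudakov's inequality and Gaussian concentration, the oscillation of $Q_{G^+}-Q_{G^-}$ on $A$ is at least $c\theta\sqrt\eta$ whp. Hence one of $Q_{G^+}$ and $Q_{G^-}$ has at least half that oscillation whp. They are independent and identically distributed, so each of them does whp. Since $q_{\ell+1}\le C$ whp, we conclude that $\Delta_{\ell+1}\ge c\theta\sqrt\eta$. In view of \eqref{e:sep}, Theorem~\ref{t:main} is proved.

\section{The number of distinguishable inputs}\label{s:count}

Let $M_D(\rho)$ be the largest number of points of $S_D$ at mutual distances at least $\rho$. At the edge of chaos, $S_D$ has diameter of order $1/\sqrt D$, so $\rho=e^{-k}/\sqrt D$ corresponds to relative precision $e^{-k}$.

\begin{theorem}\label{t:count}
Assume (A) or (B), and let $\chi_*=1$. For every $\epsilon\in(0,1)$ there is a $k_0$ such that, for all $k$ and $D$ with $k_0\le k\le\sqrt D/k_0$, whp
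\[
(1-\epsilon)\frac{Nk^2}{\kappa D}\le\log M_D\left(\frac{e^{-k}}{\sqrt D}\right)\le(1+\epsilon)\frac{Nk^2}{\kappa D}.
\]
\end{theorem}

Here $\kappa>\chi_*^2=1$, because $\psi'^2$ is not constant. For sigmoidal $\phi$, the theorem applies both to $\R^N$ and to $\{-1,1\}^N$, and gives the same answer for both.

\begin{proof}
\textbf{Upper bound.} Let
\[
\ell_1=\lceil D/\sqrt k\rceil,\qquad s=\frac{k+\log k}{D-\ell_1},\qquad t_\ell=ke^{s(\ell-\ell_1)}\quad(\ell_1\le\ell\le D).
\]
By \eqref{e:width} and Lemma~\ref{l:wills}(a), every class of layer $\ell_1$ has $\cE(t_{\ell_1}K)\le Ck^{3/2}/D$. Define
\[
\Psi(\beta)=\frac\beta2-\frac12\E\log\bigl(1+\beta\psi'(\sqrt{q_*}z)^2\bigr).
\]
Since $\chi_*=1$, we have $\Psi(\beta)=\kappa\beta^2/4+O(\beta^3)$, and $\Psi(\beta)\ge c\beta^2$ on $[0,\beta_1]$.

In layers $\ell\ge\ell_1$, all classes have $d\le C/\ell_1$ and, by \eqref{e:p}, $|p-q_*|\le C/\ell_1$. Apply Lemma~\ref{l:layer} and \eqref{e:local} with $t=t_{\ell+1}\ge k$, $L=e^{-s}$ and $\lambda=\mu=0$. This gives
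\[
\cE(t_{\ell+1}K')\le\cE(t_\ell K)+\sup_{0\le\beta\le\beta_1}\left(\Bigl(s+\frac C{\ell_1}\Bigr)\beta-\Psi(\beta)+\frac{C\beta^2}k\right)+o(1).
\]
As $k_0\to\infty$, the ratio of $s+C/\ell_1$ to $k/D$ tends to $1$, and only $\beta=O(k/D)$ contributes to the supremum. So the supremum is at most $(1+\epsilon/4)k^2/(\kappa D^2)$ for large $k_0$. Summing over layers, every class $K$ of layer $D$ satisfies
\[
\log\cW(k^2e^kK)\le(1+\epsilon/2)\frac{Nk^2}{\kappa D}.
\]

Points of $S_D$ at distance $e^{-k}/\sqrt D$ correspond to points of $k^2e^kK$ at distance $\sigma_wk^2\sqrt{N/D}$. Let $M=\lceil3\cW(k^2e^kK)\rceil$. For large $k_0$ and $N$, that distance exceeds $\sqrt{8\log(2M)}$. By Lemma~\ref{l:wills}(c), a class contains fewer than $M$ such points. There are polynomially many classes, so the upper bound follows.

\textbf{Lower bound.} Apply Lemma~\ref{l:code} with
\[
\eta'=(1-\epsilon)\frac{k^2}{\kappa D},\qquad\eta=(1-\epsilon/2)\frac{k^2}{\kappa D},\qquad\lambda=\frac k{\kappa D}.
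\]
We must show that each pair has $d_D\ge\sigma_w^2e^{-2k}/D$. For large $k_0$, this is clear if $d_D\ge1/D$. Otherwise, let $\tau-1$ be the last index $j$ with $d_j\ge1/D$. It exists because $d_0\ge\sigma_w^2$. Parts (a) and (b) of the lemma give $d_\tau\ge c/D$ and
\[
\log\frac{d_{j+1}}{d_j}\ge\delta_j-C\bigl(\delta_j^2+\gamma^j+1/D\bigr)-o(1)\qquad(\tau\le j<D).
\]
The error terms have a bounded sum. By part (c) and $k\le\sqrt D$,
\[
-\sum_{j=\tau}^{D-1}\delta_j\le(1-\epsilon/2)k+k+C\lambda(1+\sqrt D+\lambda D)+o(1)\le(2-\epsilon/2)k+C .
\]
So $d_D\ge ce^{-(2-\epsilon/2)k}/D$, which is enough when $k_0$ is large.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:wills}}\label{a:wills}

Translate so that the ball is centered at the origin, and let $T=\sup_{v\in K}(\langle g,v\rangle-|v|^2/2)$.

(a) The lower bound follows from $\log\E e^T\ge\E T$. The upper bound is the McMullen--Vitale inequality \cite{mcmullen,vitale}. It states that a bounded centered Gaussian process $(X_v)$ satisfies $\E\exp\sup_v(X_v-\E X_v^2/2)\le\exp\E\sup_vX_v$.

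(b) We have $\langle g,Lv\rangle-L^2|v|^2/2\le LT+(1-L)R^2/2$, and $\E e^{LT}\le(\E e^T)^L$.

(c) Split the integral defining $\cW$ into the Voronoi cells of the $M$ points $v_i$. The cell of $v_i$ contributes at least the probability that it contains $v_i+g$. Each other point is closer to $v_i+g$ with probability at most $e^{-\log(2M)}$, so the contribution is at least $1/2$.

(d) Moving $v$ by $O(1)$ changes $\langle g,v\rangle-|v|^2/2$ by $O(|g|+\sqrt N)$. For a large enough constant $R'$, the event $|g|>R'\sqrt N$ contributes at most $1\le\cW(K)$ to $\cW(K')$. Its complement contributes at most $e^{O(\sqrt N)}\cW(K)$.

\section{Proof of Lemma~\ref{l:contract}}\label{a:contract}

On each half-line, $\psi'(y)$ is nonincreasing in $|y|$. It is nonnegative because $\psi$ is bounded. Since $\psi(0)=0$, it follows that $0\le y\psi(y)\psi'(y)\le\psi(y)^2$. With $H=\sqrt qz$,
\[
0\le V'(q)=\E[H\psi(H)\psi'(H)]/q\le(V(q)-\sigma_b^2)/q .
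\]
So $V$ is nondecreasing and $V(q)/q$ is strictly decreasing. As $V$ maps $I$ into $I$, it has a unique fixed point $q_*\in I$, and $V'(q_*)<1$. The ratio $(V(q)-q_*)/(q-q_*)$ therefore extends continuously to $I$ with values in $[0,1)$. Compactness gives \eqref{e:contract}.

\section{Proof of Lemma~\ref{l:compare}}\label{a:compare}

By monotone convergence and mollification, we may assume that $K$ is finite and that $F$ has bounded continuous second derivatives. Let $z,g,g'$ be independent of each other and of $G$. Consider two centered Gaussian families $(U_v,T_v)_{v\in K}$ with values in $\R^N\times\R$:
\[
(U^1_v,T^1_v)=(Gv,\ Lrz),\qquad(U^0_v,T^0_v)=(rg,\ L\langle g',v\rangle).
\]
Subtract the covariances of the second family from those of the first. The result is $-(r^2-\langle v,v'\rangle)$ times the identity for the pair $U_v,U_{v'}$, and $L^2(r^2-\langle v,v'\rangle)$ for the pair $T_v,T_{v'}$. It is zero for mixed pairs, and it vanishes whenever $v=v'$.

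For $m\ge1$, let $\Theta(X)=(\sum_ve^{mX_v})^{1/m}$. Then $\partial_v\partial_{v'}\Theta\le0$ for $v\ne v'$. Put $(U,T)=\sqrt\tau(U^1,T^1)+\sqrt{1-\tau}(U^0,T^0)$ and $X_v=F(U_v)+T_v$. Gaussian integration by parts gives
\[
\frac d{d\tau}\E\Theta(X)=\frac12\sum_{v\ne v'}\bigl(r^2-\langle v,v'\rangle\bigr)\,
\E\Bigl[\partial_v\partial_{v'}\Theta(X)\,\bigl(L^2-\langle\nabla F(U_v),\nabla F(U_{v'})\rangle\bigr)\Bigr]\le0 .
\]
Compare $\tau=1$ with $\tau=0$ and let $m\to\infty$. We get
\[
e^{L^2r^2/2}\,\E\sup_ve^{F(Gv)}\le\E e^{F(rg)}\,\E\sup_ve^{L\langle g',v\rangle},
\]
which is the first claim. For the second, apply the first to $\epsilon F$. Use Jensen's inequality on the left and Lemma~\ref{l:wills}(a) on the right, take logarithms, divide by $\epsilon$, and let $\epsilon\to0$.

\section{Proof of Lemma~\ref{l:pair}}\label{a:pair}

Let $\varrho$ be the correlation of $H$ and $H'$, so that $d=(\sqrt p-\sqrt q)^2+2\sqrt{pq}(1-\varrho)$. Put $f(y)=\psi(\sqrt qy)$ and $\bar f(y)=\psi(\sqrt py)$. Let $f_n,\bar f_n$ be their coefficients in the orthonormal Hermite basis, and let $B(\bar f,f)=\sum_n\bar f_nf_n(1-\varrho^n)$. Then
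\[
U=\E(\bar f(z)-f(z))^2+2B(\bar f,f).
\]
The form $B$ is positive semidefinite. Since $1-\varrho^n\le n(1-\varrho)$, every Lipschitz $F$ satisfies $B(F,F)\le(1-\varrho)\E F'(z)^2$. Both $\bar f-f$ and its derivative have Gaussian $L^2$ norm $O(|p-q|)$. By Cauchy--Schwarz,
\[
U=2B(f,f)+O\bigl(d|p-q|+(p-q)^2\bigr).
\]

For $n\ge2$, the quantity $n(1-\varrho)-(1-\varrho^n)=(1-\varrho)\sum_{j<n}(1-\varrho^j)$ lies between $(1-\varrho)^2$ and $\binom n2(1-\varrho)^2$. We have $\sum_nnf_n^2=q\chi(q)$ and $\sum_nn(n-1)f_n^2=\E f''(z)^2\le C$. Also $\sum_{n\ge2}f_n^2\ge c$ for $q\in I$, by continuity and because $\psi$ is not affine. So $q\chi(q)(1-\varrho)-B(f,f)$ lies between $c(1-\varrho)^2$ and $C(1-\varrho)^2$. The first claim follows on substituting $2q(1-\varrho)=d+O(d|p-q|+(p-q)^2)$ and splitting $d|p-q|$ by the weighted AM--GM inequality.

Under the extra hypothesis, $\varrho\ge-1+c$. Then $1-\varrho^n\ge\min\{1-\varrho,1-\varrho^2\}\ge c(1-\varrho)$ for all $n\ge1$. So $B(f,f)\ge c(1-\varrho)$, which gives the second claim.

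\section{Proof of Lemma~\ref{l:length}}\label{a:length}

On each half-line, both integrands are nonincreasing functions of $|H|$. So both expectations are nonincreasing in $p$, and we may assume that $p=m\le q_*$.

Put $f(y)=\psi(\sqrt my)/\sqrt m$ and $R(m)=m\,\E(f'(z)-f(z)/z)^2$. We have $(f'-f/y)^2=f'^2-(f^2/y)'$, so Gaussian integration by parts gives
\[
R(m)=m\,\E\bigl[f'(z)^2-f(z)^2\bigr]=m\chi(m)-V(m)+\sigma_b^2 .
\]
On the other hand, $R(m)=\E[\vartheta(\sqrt mz)^2/z^2]$, where $\vartheta(y)=\psi(y)-y\psi'(y)$. Since $\vartheta(0)=0$ and $\vartheta'(y)=-y\psi''(y)\ge0$, the function $R$ is nondecreasing. Therefore
\begin{equation}\label{e:R}
R(m)\le R(q_*)=q_*(\chi_*-1)+\sigma_b^2\le\sigma_b^2 .
\end{equation}
In particular $m\chi(m)\le V(m)\le q_*$, and the first claim follows from Jensen's inequality.

The second expectation is the Gaussian-weighted length of the plane curve $y\mapsto(y,\sqrt\beta f(y))$. That is, it equals $(2\pi)^{-1/2}\int Se^{-r^2/2}dy$, where $S=\sqrt{1+\beta f'^2}$ and $r=\sqrt{y^2+\beta f^2}$. We compare arc length with radial distance. For $y>0$ we have $r\ge y$, $S\ge1$ and $rr'=y+\beta ff'\ge y$. Lagrange's identity gives $S^2-r'^2=\beta(yf'-f)^2/r^2$. Hence
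\[
0\le S-r'=\frac{\beta(yf'-f)^2}{r^2(S+r')}\le\frac\beta2\Bigl(f'-\frac fy\Bigr)^2 .
\]
Moreover, $(2\pi)^{-1/2}\int_0^\infty r'e^{-r^2/2}dy=1/2$ and $e^{-r^2/2}\le e^{-y^2/2}$. The same argument applies to the negative half-line. The expectation is therefore at most $1+\beta R(m)/(2m)$, and \eqref{e:R} finishes the proof.

\section{Proof of Lemma~\ref{l:code}}\label{a:code}

Call $x\in\{-1,1\}^N$ \emph{typical} if, for $1\le j\le D$,
\[
|p_j(x)-\tq_{j+1}|\le N^{-1/3}\qquad\text{and}\qquad\bigl||\psi'(h_j(x))|^2/N-\chi(\tq_j)\bigr|\le N^{-1/3}.
\]
The functions $V$, $\chi$ and $q\mapsto\E\psi'(\sqrt qz)^4$ are Lipschitz on $I$. By Hoeffding's inequality and induction, a given input is typical whp. Note also that $p_0(x)=\tq_1$ and $|\tq_{j+1}-q_*|\le C\gamma^j$.

Let $x,x'$ be independent and uniform on $\{-1,1\}^N$. Given these inputs and the first $j$ layers, the pairs $(H_i,H_i')=(h_{j+1,i}(x),h_{j+1,i}(x'))$ are i.i.d.\ Gaussian with $\E(H_i-H_i')^2=d_j$. If $d_j>0$, let
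\[
\xi_i=\frac{(\psi(H_i)-\psi(H_i'))^2}{d_j}-\psi'(H_i)^2,\qquad
\delta_j=\frac1N\sum_i(\xi_i-\E\xi_i),\qquad v_j=\mathrm{Var}(\xi_1),
\]
where the mean and the variance are conditional. If $d_j=0$, let $\delta_j=v_j=0$. The $\xi_i$ have sub-exponential norm at most $C$. So, conditionally,
\[
\E e^{cN\min\{\delta_j^2,1\}}\le2\qquad\text{and}\qquad\E e^{-\lambda N\delta_j}\le e^{N(\lambda^2v_j/2+C\lambda^3)} .
\]
Call the pair \emph{good} if $d_0\ge\sigma_w^2$, if $\sum_j\min\{\delta_j^2,1\}\le C\eta$, and if for every $\tau<D$,
\begin{equation}\label{e:good}
-\lambda\sum_{j=\tau}^{D-1}\delta_j\le\eta+\sum_{j=\tau}^{D-1}\bigl(\lambda^2v_j/2+C\lambda^3\bigr).
\end{equation}
The first condition fails with probability at most $e^{-N/8}$. Multiplying the conditional bounds over layers and using Markov's inequality, the others fail with probability at most $(2^D+D)e^{-\eta N}$.

Draw $\lceil2e^{\eta'N}\rceil$ independent uniform inputs. Delete those that are atypical or belong to a pair that is not good. Since $\eta'<\eta\le1/8$, each input is deleted with probability tending to zero. So at least half of them remain whp. We check (a)--(c) for a remaining pair. Part (b) holds because $\eta$ is small.

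Let $U_j=\E(\psi(H_1)-\psi(H_1'))^2$. Since $x$ is typical, $d_{j+1}=U_j+d_j\delta_j+o(1)$. Both variances equal $\tq_{j+1}+o(1)$. The extra hypothesis of Lemma~\ref{l:pair} holds because $a_j(x)$ and $a_j(x')$ have the same last coordinate $\sigma_b\sqrt N$. That lemma gives $U_j\ge m_jd_j-o(1)$. By induction, $d_j\ge\sigma_w^2(c_0/3)^j$ for large $N$, so the additive error can be written as $d_j\cdot o(1)$. This proves (a).

Regressing $H_1'$ on $H_1$ shows that $(H_1'-H_1)/\sqrt{d_j}=z+O(\sqrt{d_j})+o(1)$ in $L^8$, where $z$ is independent of $H_1$. By Taylor's theorem,
\[
\xi_1=\psi'(H_1)^2(z^2-1)+O(\sqrt{d_j})+o(1)\qquad\text{in }L^2 .
\]
So $v_j/2\le\kappa+C\gamma^j+C\sqrt{d_j}+o(1)$, and (c) follows from \eqref{e:good}.

\end{document}
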